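\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\D}{\mathcal D}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\Z}{\mathcal Z}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\epsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}

\newtheorem{Theor}{Theorem}
\newtheorem{Lemm}{Lemma}
\theoremstyle{remark}
\newtheorem*{Remar}{Remark}

\begin{document}

\begin{center}
{\Large On the Pure Greedy Algorithm for tight frames and unions of
orthonormal bases with bounded cumulative coherence.}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the Pure Greedy Algorithm in a real Hilbert space for redundant
dictionaries with bounded cumulative coherence $\mu_1$. For a unit norm tight
frame with frame bound $A$ and $\mu_1\le 2A-1$, the algorithm has the optimal
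rate $m^{-1/p+1/2}$ on the classes $\A^p$, $1\le p<2$. For unions of $L\ge2$
orthonormal bases, $2L-1$ is the largest bound on $\mu_1$ that guarantees the
rate $m^{-1/2}$ on $\A^1$. The worst-case exponent on $\A^1$ over unions of two
orthonormal bases with $\mu_1\le24$ is $0.182\ldots$, the same as over all
dictionaries. The same exponent is obtained over general dictionaries with
$\mu_1\le\mu$, for each $\mu>1$.
\end{abstract}

\paragraph*{Introduction.}
Throughout, $H$ is a real separable Hilbert space, and a \emph{dictionary} is a
set $\D\subset H$ of unit vectors whose span is dense. The simplest way to
approximate $f\in H$ by $m$ elements of $\D$ is the following procedure, also
known as Matching Pursuit \cite{MZ}.

\smallskip
{\sc Pure Greedy Algorithm (PGA)} {\it Start with $f_0:=f$. Given $f_m$, select
$g_{m+1}\in\D$ maximizing $|\ip{f_m}{g}|$ over $g\in\D$, and put}
\[
a_{m+1}:=\ip{f_m}{g_{m+1}},\qquad f_{m+1}:=f_m-a_{m+1}g_{m+1}.
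\]

The error after $m$ steps is $\|f_m\|$. We estimate it on the usual classes.
The class $\A_0(\D)$ is the linear span of $\D$. For $1\le p<2$, let $|f|_p$ be
the infimum of those $M$ for which $f$ is a limit of finite sums
$\sum c_\lambda g^\lambda$ with distinct $g^\lambda\in\D$ and
$\sum|c_\lambda|^p\le M^p$, and let $\A^p(\D):=\{f:|f|_p<\infty\}$. The rate
$m^{-1/p+1/2}$ on $\A^p(\D)$ is called optimal, because no $m$-term method does
better for an orthonormal basis.

For general dictionaries the Orthogonal Greedy Algorithm has the optimal rate on
$\A^1(\D)$ \cite{DT}, and PGA is much slower. Upper estimates for PGA were
obtained in \cite{DT}, \cite{KT}, \cite{S}, and lower estimates in \cite{LT},
\cite{L2}, \cite{KS}. They meet at the unique root $\alpha_*\in(0,1/2)$ of
\begin{equation}\label{root}
(1/2+\alpha)^{3/2+\alpha}\,(1/2-\alpha)^{1/2-\alpha}=2\alpha ,
\end{equation}
which satisfies $0.182<\alpha_*<0.183$. (In \cite{KS} this equation is written
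in the variable $\gamma=4\alpha/(1-2\alpha)$.)

\smallskip
\noindent{\bf Theorem A} (A.V.~Sil'nichenko \cite{S}; J.M.~Klusowski and
J.W.~Siegel \cite{KS}){\bf.} {\it If $\alpha<\alpha_*$, then
$\|f_m\|\le C(\alpha)|f|_1m^{-\alpha}$ for every dictionary $\D$ and every
$f\in\A^1(\D)$. If $\alpha>\alpha_*$, this fails for some dictionary.}
\smallskip

One therefore asks which dictionaries make PGA optimal. E.D.~Livshitz \cite{L1}
approached this question through J.~Tropp's \cite{Tr} \emph{cumulative coherence}
\[
\mu_1(\D):=\sup_{g\in\D}\ \sum_{\wt g\in\D\setminus\{g\}}|\ip{g}{\wt g}| .
\]

\noindent{\bf Theorem B} (\cite{L1}){\bf.} {\it If $\mu_1(\D)<1/3$ and
$1\le p<2$, then $\|f_m\|\le C(p,\mu_1(\D))|f|_pm^{-1/p+1/2}$ for all
$f\in\A^p(\D)$.}
\smallskip

It is also stated in \cite{L1} that for some dictionary with $\mu_1(\D)<\infty$,
some $f\in\A_0(\D)$ and some $\beta>0$, the error is at least $Cm^{-1/2+\beta}$.

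A dictionary with $\mu_1(\D)<1$ is a Riesz basis, so Theorem B covers no
redundant dictionary. The standard redundant dictionaries of Sparse
Approximation are unions of two or more orthonormal bases \cite{DH}, \cite{GN}
and, more generally, tight frames. We call $\D$ a \emph{tight frame with bound
$A$} if
\[
\sum_{g\in\D}\ip fg^2=A\|f\|^2,\qquad f\in H.
\]
The number $A\ge1$ is the redundancy of $\D$. In a \emph{union of $L$
orthonormal bases} we always take the bases pairwise disjoint, so that $A=L$.

Our first result is that in a tight frame the permissible coherence grows with
the redundancy. Theorems \ref{T1} and \ref{T2} hold however ties are resolved in
PGA.

\begin{Theor}\label{T1}
Let $\D$ be a tight frame with bound $A$, and let $\mu_1(\D)\le 2A-1$. Then for
all $f\in H$, $u\in\A^1(\D)$ and $m\ge1$
\begin{equation}\label{Kf}
\|f_m\|\le 20\|f-u\|+4|u|_1m^{-1/2}.
\end{equation}
In particular, $\|f_m\|\le24\sqrt A\,|f|_p\,m^{-1/p+1/2}$ for $f\in\A^p(\D)$,
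$1\le p<2$.
\end{Theor}

Up to constants, (\ref{Kf}) is the estimate known for the Orthogonal Greedy
Algorithm \cite{BCDD}. For two bases the hypothesis reads $\mu_1(\D)\le3$. It
holds, for instance, whenever the transition matrix has at most nine nonzero
entries in each row and column. Past the value $2A-1$ we still have the
following estimate.

\begin{Theor}\label{T2}
Let $\D$ be a tight frame with bound $A$, and let
$\mu_1(\D)\le 2A-1+\kappa A$ with $\kappa\ge0$. Then for $f\in\A^1(\D)$ and
$m\ge1$
\[
\|f_m\|\le 2|f|_1\,m^{-1/(2+4\kappa)}.
\]
\end{Theor}

A loss in the exponent does occur, so the bound in Theorem \ref{T1} is exact for
every integer $A\ge2$. Below, $\asymp$ denotes a two-sided estimate for $m\ge1$
with positive constants independent of $m$. In all our examples the greedy
choice is unique at every step.

\begin{Theor}\label{T3}
Let $L\ge2$ be an integer and $\kappa>0$. There exist $\beta>0$, a union $\D$ of
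$L$ orthonormal bases with $\mu_1(\D)\le2L-1+\kappa L$, and $f\in\A_0(\D)$ such
that
\[
\|f_m\|\asymp m^{-1/2+\beta}.
\]
For small $\kappa$ one can take $\beta=\kappa/\ln(1/\kappa)$.
\end{Theor}

Finally, two orthonormal bases with bounded cumulative coherence already give
the worst exponent that Theorem A allows.

\begin{Theor}\label{T4}
Let $\alpha>\alpha_*$.

{\rm(a)} There exist a union $\D$ of two orthonormal bases with
$\mu_1(\D)\le24$ and $f\in\A_0(\D)$ such that $\|f_m\|\asymp m^{-\alpha}$.

{\rm(b)} For every $\mu>1$ there exist a dictionary $\D$ with $\mu_1(\D)\le\mu$
and a linear combination $f$ of two of its elements such that
$\|f_m\|\asymp m^{-\alpha}$.
\end{Theor}

By (b), the supremum of the possible $\beta$ in the lower estimate of \cite{L1}
is $1/2-\alpha_*$, and it is approached with cumulative coherence arbitrarily
close to $1$. We do not determine the worst-case exponent for two bases when the
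bound on $\mu_1$ lies between $3$ and $24$, and the constant $24$ is not
optimized. Our examples contain nearly parallel vectors, so they do not address
bases with small mutual coherence.

Following an $\ell_1$ norm of the residual is the method of \cite{L1}. The new
point in the upper estimates is the cancellation that tightness provides
(Lemma \ref{L1}). Building a dictionary around a prescribed, asymptotically
self-similar run of PGA is the method of \cite{LT}, \cite{L2}, \cite{KS}. The
new point in the lower estimates is a way to realize such a run by two exactly
orthonormal systems with controlled coherence (Lemma \ref{L4}). The proofs do
not use Theorems A and B.

\paragraph*{Properties of tight frames with bounded cumulative coherence.}
Let $\D$ be a tight frame with bound $A$, and suppose $1+\mu_1(\D)\le\Lambda A$.
Put
\[
N(u):=\frac1A\sum_{g\in\D}|\ip ug|,\qquad \rho(f):=\max_{g\in\D}|\ip fg| .
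\]
By polarization, $\ip fu=A^{-1}\sum_g\ip fg\ip ug$. Also $N(g)\le\Lambda$ for
$g\in\D$, and $N$ is lower semicontinuous by Fatou's lemma. Hence
\begin{equation}\label{dual}
|\ip fu|\le\rho(f)N(u),\qquad N(u)\le\Lambda|u|_1 .
\end{equation}

\begin{Lemm}\label{L1}
For all $f,h\in H$ and $n\ge0$
\[
N(f_{n+1}-h)\le N(f_n-h)+(\Lambda-2)|a_{n+1}|+4\rho(h).
\]
\end{Lemm}

\begin{proof}
If $M>0$ and $x,y\in[-M,M]$, then
\begin{equation}\label{scalar}
|x-y|\le|x|+|y|-2xy/M .
\end{equation}
For $xy\le0$ this is clear. For $xy>0$ we have
$|x-y|=|x|+|y|-2\min(|x|,|y|)$, and $\min(|x|,|y|)\ge xy/M$.

Write $a=a_{n+1}$ and $t=\rho(h)$. We may assume $a\ne0$. Since
$\rho(f_n)=|a|$, inequality (\ref{scalar}) applies for each $g\in\D$ with
\[
x=\ip{f_n-h}{g},\qquad y=a\ip{g_{n+1}}{g},\qquad M=|a|+t.
\]
By tightness,
$A^{-1}\sum_gxy=a\ip{f_n-h}{g_{n+1}}\ge|a|(|a|-t)\ge M(|a|-2t)$. Moreover,
$A^{-1}\sum_g|y|\le\Lambda|a|$. Summing (\ref{scalar}) over $g$ and dividing by
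$A$ gives the claim.
\end{proof}

\paragraph*{Unions of bases with a prescribed rate of convergence.}
A \emph{profile} is a function $y:\R\to\R$ of locally bounded variation that
vanishes near $-\infty$, is a constant multiple of $e^{-t/2}$ near $+\infty$,
and has $E:=\int y^2>0$. Fix $\alpha>0$. Let $y^\#$ be the measure
$\alpha y-y'$, and put $K_y(u):=\int y(t+u)y(t)\,dt$ and $Y(t):=e^{t/2}y(t)$.
Define, for almost all $u$,
\begin{equation}\label{Phi}
\Phi(u):=\frac{e^{u/2}}{\alpha E}\bigl(\alpha K_y(u)+K_y'(u)\bigr)
=\frac1{\alpha E}\int Y(t+u)\,e^{-t/2}\,y^\#(dt),
\end{equation}
and set
\[
\nu(y):=\frac{\|Y\|_{L^\infty}}{\alpha E}\int e^{-t/2}\,|y^\#|(dt).
\]
We call $y$ \emph{$\alpha$-admissible} if $\|\Phi\|_{L^\infty}<2$. Multiplying
$y$ by a nonzero constant changes neither $\Phi$ nor $\nu(y)$.

\begin{Lemm}\label{L2}
If $y$ is $\alpha$-admissible and $\nu(y)<\nu$, then some profile in
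$C_c^\infty(\R)$ has the same two properties.
\end{Lemm}

\begin{proof}
Convolve $y$ with a smooth even probability density $\varphi$ supported in
$[-\e,\e]$. Then $y^\#$ is convolved with $\varphi$, and $K_y$ with
$\varphi*\varphi$. Each of the quantities $\|Y\|_{L^\infty}$,
$\int e^{-t/2}|y^\#|$ and $E\|\Phi\|_{L^\infty}$ grows by a factor of at most
$e^{\e}$, and $E$ tends to its original value as $\e\to0$. So we may assume that
$y$ is smooth.

Now let $y_T(t)=y(t)\vartheta(t/T)$, where $\vartheta$ is smooth,
$0\le\vartheta\le1$, $\vartheta=1$ on $(-\infty,1]$ and $\vartheta=0$ on
$[2,\infty)$. As $T\to\infty$, we have $y_T\to y$ in $L^2$ and
$e^{-t/2}y_T^\#\to e^{-t/2}y^\#$ in $L^1$. Hence $\limsup\nu(y_T)\le\nu(y)$.
Since $|\vartheta((t+u)/T)-\vartheta(u/T)|\le C|t|/T$, formula (\ref{Phi}) shows
that the function $\Phi_T$ associated with $y_T$ satisfies
$\Phi_T(u)-\vartheta(u/T)\Phi(u)\to0$ uniformly in $u$.
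\end{proof}

In the next two lemmas, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the $\ell_1$
and $\ell_\infty$ norms of the coordinates in an orthonormal basis $\B$. Row and
column sums of a matrix always mean sums of absolute values.

\begin{Lemm}\label{L3}
For $L\ge2$ and $\nu>0$ there are $C,\eta_0>0$ with the following property. Let
$\B=\{e_k\}\cup\Z$ be an orthonormal basis, and let $\{e_k'\}$ be an orthonormal
system with the same index set as $\{e_k\}$. Put
\[
V:=(\ip{e_i}{e_k'})_{i,k},\qquad B:=(\ip z{e_k'})_{z\in\Z,\,k}.
\]
Suppose that the row and column sums of $V-I$ and the row sums of $B$ are at
most $\eta\le\eta_0$, that the column sums of $B$ are at most $\nu$, and that
$B$ has no zero row or column. Then there are orthogonal operators
$U_1=I,U_2,\dots,U_L$ such that $U_2e_k=e_k'$, the bases $U_l\B$ are pairwise
disjoint, their union $\D$ satisfies
\[
\mu_1(\D)\le L-1+L\nu/2+C\eta,
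\]
and, for $z\in\Z$, $g\in\B$ and $l\ge3$,
\begin{equation}\label{near}
\|U_2z\|_1\le1+C\eta,\qquad \|U_lg-\tfrac12(g+U_2g)\|_1\le C\eta .
\end{equation}
\end{Lemm}

\begin{proof}
Here $O(\eta)$ stands for a matrix whose row and column sums are at most
$C(\nu,L)\eta$. Put $T=(I+V^*)^{-1}$ and $P=\binom{I+V}{B}$. From $V^*V+B^*B=I$
we get $P^*P=T^{-1}+(T^*)^{-1}$. Therefore
$T^*P^*PT=TP^*PT^*=T+T^*$, and the block Householder matrix $I-PTP^*$ is
orthogonal. Changing the sign of its first block column gives the orthogonal
matrix
\[
U_2=\begin{pmatrix}V&-(I+V)TB^*\\ B&I-BTB^*\end{pmatrix}=I+S+O(\eta),
\qquad S:=\begin{pmatrix}0&-B^*\\B&0\end{pmatrix}.
\]
Here we used that $(I+V)T=I+O(\eta)$, and that $B$ and $B^*$ have norms at most
$\nu$ and $\eta$ on $\ell_1$, and at most $\eta$ and $\nu$ on $\ell_\infty$. The
same bounds give $S^2=O(\eta)$.

Put $\theta_1=0$ and $\theta_2=1$. For $l\ge3$ take
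$\theta_l\in(1/2,1/2+\eta)$ and $U_l=\exp(\theta_lS)$. Then
$U_l=I+\theta_lS+O(\eta)$ for every $l$, which gives (\ref{near}). Further,
$U_l^*U_j=I+(\theta_j-\theta_l)S+O(\eta)$ and
$\sum_j|\theta_j-\theta_l|\le L/2+L\eta$, which gives the bound on $\mu_1(\D)$.

The diagonal entries of $U_2$ are close to $1$, so $U_2g\in\B$ would force
$U_2g=g$. This is impossible, because $B$ has no zero row or column. For the
same reason $Sg\ne0$ for every $g\in\B$. The nonconstant analytic curve
$\theta\mapsto\exp(\theta S)g$ meets a countable set for only countably many
$\theta$. So $\theta_3,\dots,\theta_L$ can be chosen in turn to make the bases
disjoint.
\end{proof}

\begin{Lemm}\label{L4}
Let $y$ be an $\alpha$-admissible profile.

{\rm(a)} If $L\ge2$ and $\mu>L-1+L\nu(y)/2$, then there exist a union $\D$ of
$L$ orthonormal bases with $\mu_1(\D)\le\mu$ and $f\in\A_0(\D)$ such that
$\|f_m\|\asymp m^{-\alpha}$.

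{\rm(b)} If $\mu>1$, then there exist a dictionary $\D$ with $\mu_1(\D)\le\mu$
and a linear combination $f$ of two of its elements such that
$\|f_m\|\asymp m^{-\alpha}$.

In both cases the greedy choice is unique at every step.
\end{Lemm}

The run will consist of stages. In stage $n$, PGA alternates between two nearly
parallel vectors $e_n'$ and $e_n$, with coefficients of modulus about $\tau_n$.
The residual moves from $F_n$ to $F_{n+1}$, roughly along $e_n-e_n'$, and its
inner product with $e_n'-e_n$ stays near $\tau_n$. Another pair can remain
unselected while its inner product with the residual, taken in the same way, is
almost $2\tau_n$, provided this amount is split evenly between its two vectors.
This explains the number $2$ in the definition of admissibility.

\begin{proof}
Fix $\nu>\nu(y)$, with $L-1+L\nu/2<\mu$ in case (a). By Lemma \ref{L2} we may
assume $y\in C_c^\infty$. Then $\Phi$ is smooth and compactly supported, and
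$\Phi(0)=1$. Choose $\delta\in(0,1/10)$ and rescale $y$ so that
\begin{equation}\label{norm}
|\Phi|\le2-6\delta,\qquad \max|Y|=1-3\delta,\qquad
\nu_0:=\frac1{\alpha E}\int e^{-t/2}|y^\#|\,dt<\nu .
\end{equation}

Let $b\ge2$ be an integer, $\Delta=1/b$ and $\e=\sqrt\Delta$. Constants in
$O(\cdot)$ depend only on $y$ and $\alpha$. We fix $b$ so large that the terms
$O(\e)$ below are small compared with $\delta$ and $\nu-\nu_0$. In Steps 1--3
the objects are defined for all integer indices, but estimates are claimed only
for sufficiently large indices. The symbols $o(\cdot)$ and $\sim$ refer to
indices tending to $+\infty$ with $b$ fixed. An array is \emph{banded} if its
nonzero entries have indices differing by $O(b)$.

\smallskip
\emph{Step 1. The main part of the residuals.} Put
\[
\tau_n=e^{-(1/2+\alpha)n\Delta},\qquad
C_n=\alpha E\Delta\,e^{(1/2-\alpha)n\Delta},\qquad
p_n=C_n\tau_n=\alpha E\Delta\,e^{-2\alpha n\Delta}.
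\]
Note that $\tau_n=o(C_n)$. A \emph{block vector of size $N$} is $N^{-1/2}$ times
the sum of $N$ orthonormal coordinate vectors. Different block vectors always
use disjoint sets of coordinates. Let $\zeta_j$ be a block vector of size
$\lceil\Delta e^{j\Delta}\rceil$, and let
\[
\psi_n=\sqrt\Delta\,e^{-\alpha n\Delta}\sum_jy((n-j)\Delta)\,\zeta_j .
\]
We have $y(t)-e^{-\alpha\Delta}y(t+\Delta)=\Delta(y^\#(t)+O(\Delta))$. Replacing
Riemann sums by integrals, we obtain
\begin{gather}
\|\psi_n\|_\infty\le(1-3\delta)\tau_n,\qquad
\|\psi_n-\psi_{n+1}\|_1=(\nu_0+O(\Delta))C_n,\label{psi1}\\
\ip{\psi_n}{\psi_i-\psi_{i+1}}
=C_i\tau_n\bigl(\Phi((n-i)\Delta)+O(\Delta)\bigr).\label{psi2}
\end{gather}
Writing $[\,\cdot\,]$ for the indicator of a condition, define the banded arrays
\[
G(n,k)=\ip{\psi_n}{\psi_k}+\e p_n[n=k],\qquad \Gamma_i(n)=G(n,i)-G(n,i+1).
\]
Since $G(n+1,k+1)=e^{-2\alpha\Delta}G(n,k)$, relation (\ref{psi2}) gives
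\begin{equation}\label{phipm}
\Gamma_i(i)=\phi_+p_i,\qquad \Gamma_i(i+1)=\phi_-p_i,\qquad
\phi_\pm=1\pm\e+O(\e^2),
\end{equation}
where $\phi_\pm$ do not depend on $i$.

\smallskip
\emph{Step 2. The coefficients of one stage.} Put
\begin{gather*}
W_i=\Bigl\lceil\frac{\ln(\phi_+/\phi_-)}{\phi_+-\phi_-}\cdot
\frac{C_i}{\tau_i}\Bigr\rceil,\qquad
q_i=(\phi_-/\phi_+)^{1/(2W_i-1)}<1,\\
h_i=\phi_+\tau_i,\qquad t_i=\phi_-\tau_i=q_i^{2W_i-1}h_i,\qquad
s_i=q_{i-1}^{-1/2}t_{i-1},\qquad r_i=q_is_i-h_i .
\end{gather*}
Stage $i$ will have the $2W_i$ coefficients
\begin{equation}\label{coef}
s_i,\ -h_i,\ q_ih_i,\ -q_i^2h_i,\ \dots,\ q_i^{2W_i-3}h_i,\ -q_i^{2W_i-2}h_i .
\end{equation}
Let $c_i'$ be the sum of the positive ones and $-c_i$ the sum of the negative
ones. Summing the geometric progressions gives
\begin{equation}\label{cc}
c_i=h_i\frac{1-q_i^{2W_i}}{1-q_i^2},\qquad c_i'-q_ic_i=s_i-t_i,\qquad
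q_ic_i'-c_i=r_i .
\end{equation}
As $W_i\to\infty$ and $1-q_i^2\sim W_i^{-1}\ln(\phi_+/\phi_-)$, we have
\begin{equation}\label{sizes}
q_i\to1,\quad c_i\sim c_i'\sim C_i,\quad h_i,s_i,t_i=(1+O(\e))\tau_i,\quad
r_i=O(\e)\tau_i .
\end{equation}
Since $\tau_{i-1}=(1+O(\e^2))\tau_i$, it follows from (\ref{phipm}) that
\begin{equation}\label{saw}
t_{i-1}<h_i .
\end{equation}

\smallskip
\emph{Step 3. The inner products.} We construct banded arrays $X_i(n)$ and
$X_i'(n)$, and put
\[
\xi_i(n)=-X_i(n)/c_i,\qquad \xi_i'(n)=X_i'(n)/c_i' .
\]
These numbers will become $\ip{F_n}{e_i}$ and $\ip{F_n}{e_i'}$.

If $P_i,Q_i=O(p_i)$, the linear system
\begin{equation}\label{sys}
\lambda_i+\sigma_i=P_i,\qquad \lambda_{i-1}+\sigma_{i-b}=Q_i
\end{equation}
has the solution
\[
\sigma_j=\sum_{l\ge1}\bigl(Q_{j+1+l(b-1)}-P_{j+l(b-1)}\bigr),\qquad
\lambda_j=P_j-\sigma_j ,
\]
which depends linearly on $(P,Q)$. Because $p_{j+b-1}\le e^{-\alpha}p_j$, the
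estimate $Q_{i+1}-P_i=O(\e p_i)$ implies $\sigma_j=O(\e p_j)$. Likewise,
$P_i,Q_i=o(p_i)$ implies $\lambda_j,\sigma_j=o(p_j)$.

Let $(\lambda,\sigma)$ and $(\lambda',\sigma')$ be these solutions for the
respective data
\begin{align*}
P_i&=-\tfrac12\phi_-p_i, & Q_i&=\tfrac12\phi_+p_i-c_i's_i,\\
P_i'&=c_i't_i-\tfrac12\phi_-p_i, & Q_i'&=\tfrac12\phi_+p_i+c_ir_i .
\end{align*}
By (\ref{sizes}), both numbers in the first line are $(-\frac12+O(\e))p_i$, and
both in the second are $(\frac12+O(\e))p_i$. Moreover,
\[
P_i+P_i'=(c_i'-C_i)t_i=o(p_i),\qquad
Q_i+Q_i'=(C_i-c_i)h_i+(q_ic_i-c_i')s_i=o(p_i).
\]
Hence
\begin{equation}\label{small}
\sigma_i,\ \sigma_i'=O(\e p_i),\qquad
\lambda_i+\lambda_i'=o(p_i),\qquad \sigma_i+\sigma_i'=o(p_i).
\end{equation}
Define
\begin{multline*}
X_i(n)=\tfrac12\Gamma_i(n)+\lambda_i[n=i+1]+\sigma_i[i<n\le i+b]\\
-\lambda'_{i-1}[n=i]-\sigma'_{i-b}[i-b<n\le i],
\end{multline*}
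and define $X_i'(n)$ by the same formula with $(\lambda,\sigma)$ and
$(\lambda',\sigma')$ interchanged. We need four properties of these arrays.

First, (\ref{phipm}) and (\ref{sys}) give
\begin{equation}\label{ends}
\xi_i(i)=r_i,\qquad \xi_i'(i)=s_i,\qquad \xi_i(i+1)=0,\qquad \xi_i'(i+1)=t_i .
\end{equation}

Second, (\ref{norm}), (\ref{psi2}), (\ref{sizes}) and (\ref{small}) give
\begin{equation}\label{quiet}
|\xi_i(n)|,\ |\xi_i'(n)|\le(1-2\delta)\tau_n,\qquad n\ne i,\,i+1 .
\end{equation}

Third,
\begin{equation}\label{recip}
X_i(k)-X_i(k+1)=X_k'(i)-X_k'(i+1),\qquad i\ne k .
\end{equation}
Indeed, $\Gamma_i(k)-\Gamma_i(k+1)$ is symmetric in $i$ and $k$. For $i<k$, each
side of (\ref{recip}) equals half of this number plus
$\lambda_i[k=i+1]+\sigma_i[k=i+b]$. For $i>k$, the added term on each side is
$\lambda_k'[i=k+1]+\sigma_k'[i=k+b]$.

Fourth, put $\wt G(n,k):=\sum_{i\ge k}(X_i(n)+X_i'(n))$. The sum telescopes to
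\[
\wt G(n,k)=G(n,k)-(\lambda_{n-1}+\lambda'_{n-1})[n=k]
-\sum_{j:\ j<n,k\le j+b}(\sigma_j+\sigma_j').
\]
So $\wt G$ is symmetric and banded, and $\wt G(n,k)=G(n,k)+o(p_n)$.

\smallskip
\emph{Step 4. The vectors.} The array
\[
R(n,k)=\wt G(n,k)-\ip{\psi_n}{\psi_k}-\sum_i\xi_i(n)\xi_i(k)
\]
is symmetric and banded. Since $\tau_n^2=o(p_n)$, it equals
$\e p_n[n=k]+o(p_n)$. From now on $n,k\ge n_0$, where $n_0$ is large. Then $R$
is strictly diagonally dominant.

For $k\le n$ let $\omega_{nk}=\omega_{kn}$ be a new block vector of size
$\lceil4\e p_n/\tau_n^2\rceil$, and put
\begin{multline*}
\chi_n=\Bigl(R(n,n)-\sum_{k\ne n}|R(n,k)|\Bigr)^{1/2}\omega_{nn}
+\sum_{k<n}|R(n,k)|^{1/2}\omega_{nk}\\
+\sum_{k>n}\operatorname{sign}R(n,k)\,|R(n,k)|^{1/2}\omega_{nk}.
\end{multline*}
Then $\ip{\chi_n}{\chi_k}=R(n,k)$, and
\begin{equation}\label{chi}
\|\chi_n\|_\infty\le(\tfrac12+o(1))\tau_n,\qquad \|\chi_n\|_1=(2\e+o(1))C_n .
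\end{equation}
Take further orthonormal coordinate vectors $e_i$, $i\in\mathbb Z$, and define
\[
F_n=\psi_n+\chi_n+\sum_i\xi_i(n)e_i,\qquad
e_k'=\frac{F_k-F_{k+1}+c_ke_k}{c_k'} .
\]
By construction, $\ip{F_n}{F_k}=\wt G(n,k)$ and $\ip{F_n}{e_i}=\xi_i(n)$.
Therefore
\[
\ip{F_n}{e_k'}=\frac{X_k(n)+X_k'(n)+c_k\xi_k(n)}{c_k'}=\xi_k'(n).
\]
Using also (\ref{cc}) and (\ref{ends}), we find
\[
\ip{e_k}{e_k'}=\frac{r_k+c_k}{c_k'}=q_k,\qquad
\ip{e_i}{e_k'}=-\frac{X_i(k)-X_i(k+1)}{c_ic_k'}\quad(i\ne k).
\]
For $i,k\ge n_0$ we have
\[
c_i'\ip{e_i'}{e_k'}=\xi_k'(i)-\xi_k'(i+1)+c_i\ip{e_i}{e_k'} .
\]
If $i\ne k$, the right side vanishes by (\ref{recip}). If $i=k$, it equals
$s_i-t_i+q_ic_i=c_i'$. Thus $\{e_k'\}_{k\ge n_0}$ is an orthonormal system.

Let $\Z$ consist of those coordinate vectors, other than the $e_k$ with
$k\ge n_0$, on which some $F_n$ has a nonzero coordinate. Let $H$ be the Hilbert
space with orthonormal basis $\B=\{e_k\}_{k\ge n_0}\cup\Z$. Each $F_n$ is a
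finite combination of elements of $\B$. By (\ref{psi1}), (\ref{sizes}),
(\ref{ends}), (\ref{quiet}) and (\ref{chi}),
\begin{equation}\label{F}
\|F_n\|_\infty\le(1-2\delta)\tau_n,\qquad
\|F_n-F_{n+1}\|_1\le(\nu_0+O(\e))C_n\le\nu c_n' .
\end{equation}

We check the hypotheses of Lemma \ref{L3}. The column sums of $B$ are at most
$\nu$ by (\ref{F}). The entries of the $k$th columns of $B$ and $V$, other than
$V_{kk}=q_k$, have modulus at most $2\tau_k/c_k'=o(1)$. Each row of $B$, and
each row and column of $V$, has $O(b)$ nonzero entries. So $\eta$ can be made as
small as we wish by increasing $n_0$. The $k$th column of $B$ is nonzero on the
block of $\omega_{kk}$. The row of $z\in\Z$ is nonzero, because $\ip{F_n}z$ is
nonzero for some $n$ and zero for large $n$.

Let $\D$ be the dictionary given by Lemma \ref{L3}, and let
$f=F_{n_0}\in\A_0(\D)$. In case (a) we have $\mu_1(\D)\le\mu$ for large $n_0$.

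\smallskip
\emph{Step 5. The run of PGA.} We claim that, starting from $F_n$, the algorithm
selects $e_n',e_n,e_n',e_n,\dots$ and reaches $F_{n+1}$ after $2W_n$ steps.

Consider this sequence of steps. We know that $\ip{F_n}{e_n'}=s_n$,
$\ip{F_n}{e_n}=q_ns_n-h_n$ and $\ip{e_n}{e_n'}=q_n$. So its coefficients are
exactly (\ref{coef}), and it subtracts $c_n'e_n'-c_ne_n=F_n-F_{n+1}$ in total.
Every coefficient $a$ satisfies $|a|\ge(1-\delta)\tau_n$. We must show that
before each step, the residual has inner product of modulus less than $|a|$ with
every other element of $\D$.

For the other vector of the pair $e_n,e_n'$, this inner product is
$r_n=O(\e)\tau_n$ before the first step and $0$ before each later step.

Any remaining $g\in\B\cup U_2\B$ is orthogonal to one vector of the pair, and
the coefficients of the other vector have constant sign. Hence the inner product
with $g$ moves monotonically from $\ip{F_n}g$ to $\ip{F_{n+1}}g$. Both of these
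values have modulus at most $(1+C\eta)(1-2\delta)\tau_n<|a|$ in the following
cases: for $g\in\B$, by (\ref{F}); for $g\in U_2\Z$, by (\ref{F}) and
(\ref{near}); and for $g=e_i'$ with $|i-n|\ge2$, by (\ref{quiet}).

For $g=e_{n+1}'$, the inner product starts with modulus at most
$(1-2\delta)\tau_n$ and ends at $s_{n+1}=q_n^{-1/2}t_n$. So it is smaller than
the first coefficient before the first step. All later coefficients have modulus
at least $q_n^{-1}t_n>s_{n+1}$.

For $g=e_{n-1}'$ (if $n>n_0$), the inner product before the first step is
$t_{n-1}<s_n$. Let $0\le j<W_n$ and
$\theta=(1-q_n^{2j})/(1-q_n^{2W_n})$. Before steps $2j+1$ and $2j+2$, the inner
product equals $(1-\theta)t_{n-1}+\theta\,\xi_{n-1}'(n+1)$. By (\ref{saw}) and
(\ref{quiet}), its modulus is less than
\[
(1-\theta)h_n+\theta q_nt_n=q_n^{2j}h_n .
\]
This is at most $|a|$ at step $2j+2$, and also at step $2j+1$ when $j\ge1$.

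Finally, let $g\in\B$ and $l\ge3$. We have shown that the residual has
$\|\cdot\|_\infty$ norm at most $|a|$. Its inner products with $g$ and $U_2g$
have modulus at most $|a|$, and at least one of them has modulus at most
$(1-2\delta)\tau_n\le(1-\delta)|a|$. By (\ref{near}), its inner product with
$U_lg$ has modulus at most $(1-\delta/2+C\eta)|a|<|a|$. The claim follows.

Thus $f_m=F_n$ for $m=\sum_{k=n_0}^{n-1}2W_k$. For $n>n_0$ this number is of
order $e^{n\Delta}$, while $\|F_n\|^2=\wt G(n,n)$ is of order
$e^{-2\alpha n\Delta}$. Since $\|f_m\|$ is nonincreasing,
$\|f_m\|\asymp m^{-\alpha}$. This proves (a).

\smallskip
\emph{Step 6. Proof of {\rm(b)}.} Carry out Steps 1--5 with $L=2$ and
$\eta<\mu-1$. Adjoin a unit vector $w$ orthogonal to $H$, and put
$w'=w\cos\theta+(f/\|f\|)\sin\theta$ with a small $\theta>0$. Consider
\[
\D'=\{e_k,e_k':k\ge n_0\}\cup\{w,w'\}
\]
as a dictionary in its closed span. The vector $f$ is a combination of $w$ and
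$w'$, and it is orthogonal to all but finitely many of the $e_k,e_k'$. Hence
$\mu_1(\D')\le1+\eta+C(f)\theta\le\mu$ for small $\theta$. The residuals of
Step 5 satisfy $\ip{f_m}w=0$ and
\[
|\ip{f_m}{w'}|\le\theta\,\|f_m\|_\infty\|f\|_1/\|f\|<|a_{m+1}|
\]
once $\theta<\|f\|/\|f\|_1$. So PGA with respect to $\D'$ makes the same
choices.
\end{proof}

\paragraph{Proof of Theorem \ref{T1}.}
The identity $\|f_{n+1}\|^2=\|f_n\|^2-a_{n+1}^2$ gives
$\|f_{n+1}\|^{-2}\ge\|f_n\|^{-2}+a_{n+1}^2\|f_n\|^{-4}$ when $f_{n+1}\ne0$.
Therefore, as in \cite{DT},
\begin{equation}\label{rec}
\|f_n\|^2\le M|a_{n+1}|\ \text{ for all } n<m
\quad\Longrightarrow\quad \|f_m\|\le Mm^{-1/2}.
\end{equation}

We may take $\Lambda=2$. Let $\sigma=\|f-u\|$ and $c_g=\ip{f-u}g$, and put
\[
h=\frac1A\sum_{g:\ |c_g|\le\sigma/\sqrt m}c_g\,g .
\]
Since $A^{-1}\sum c_g^2=\sigma^2$ and $N(g)\le2$, we have $\|h\|\le\sigma$,
$\rho(h)\le2\sigma/\sqrt m$ and
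\[
N(f-u-h)\le\frac2A\sum_{g:\ |c_g|>\sigma/\sqrt m}|c_g|\le2\sigma\sqrt m .
\]
By (\ref{dual}) and Lemma \ref{L1}, for $n\le m$
\[
N(f_n-h)\le N(f-h)+4m\rho(h)\le M_0:=2|u|_1+10\sigma\sqrt m ,
\]
and so
\[
\|f_n\|^2=\ip{f_n}{f_n-h}+\ip{f_n}h\le M_0|a_{n+1}|+\sigma\|f_n\| .
\]
If $\|f_m\|\le2\sigma$, then (\ref{Kf}) holds. Otherwise
$\|f_n\|^2\le2M_0|a_{n+1}|$ for all $n<m$, and (\ref{rec}) gives (\ref{Kf}).

Now let $f\in\A^p(\D)$ and $M>|f|_p$. Take a finite sum
$\wt f=\sum c_\lambda g^\lambda$ with $\sum|c_\lambda|^p\le M^p$, and let $u$
consist of its $m$ largest terms. Then $|u|_1\le Mm^{1-1/p}$. The remaining
coefficients have modulus at most $Mm^{-1/p}$, so
$\|\wt f-u\|\le\sqrt A\,Mm^{1/2-1/p}$. Substituting this in (\ref{Kf}) and
letting $\wt f\to f$ and $M\to|f|_p$ proves the second assertion. $\square$

\paragraph{Proof of Theorem \ref{T2}.}
We insert Lemma \ref{L1} into the argument that gives the exponent $1/6$ in
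\cite{DT}. Let $\Lambda=2+\kappa$, $M_0=\Lambda|f|_1$ and
$M_{n+1}=M_n+\kappa|a_{n+1}|$. We may assume $f_m\ne0$. Lemma \ref{L1} with
$h=0$ gives $N(f_n)\le M_n$, so $\|f_n\|^2\le M_n|a_{n+1}|$ by (\ref{dual}).
With $x=|a_{n+1}|/M_n$ we obtain
\[
\|f_{n+1}\|^2\le(1-x)\|f_n\|^2\le e^{-x}\|f_n\|^2,\qquad
M_{n+1}\le e^{\kappa x}M_n .
\]
Hence $\|f_n\|^{2\kappa}M_n$ does not increase. Also
$\|f_m\|\le M_mm^{-1/2}$ by (\ref{rec}). Therefore
\[
\|f_m\|^{1+2\kappa}\le\|f\|^{2\kappa}M_0\,m^{-1/2}
\le(2+\kappa)|f|_1^{1+2\kappa}m^{-1/2}.
\]
It remains to note that $2+\kappa\le2^{1+2\kappa}$. $\square$

\paragraph{Proof of Theorem \ref{T3}.}
For $\alpha,T>0$ consider the profile
\[
y(t)=0\ \ (t<-T),\qquad y(t)=e^{\alpha t}\ \ (-T\le t\le0),\qquad
y(t)=e^{-t/2}\ \ (t>0).
\]
Here $0\le Y\le1$ and $\alpha E=\frac12+\alpha-\frac12e^{-2\alpha T}$. The
measure $e^{-t/2}y^\#$ consists of a negative point mass of size
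$e^{(1/2-\alpha)T}$ at $-T$ and a positive part of mass $\frac12+\alpha$. Thus
\begin{equation}\label{prof1}
\|\Phi\|_{L^\infty}\le
\frac{\max(\frac12+\alpha,\ e^{(1/2-\alpha)T})}
{\frac12+\alpha-\frac12e^{-2\alpha T}},\qquad
\nu(y)=\frac{\frac12+\alpha+e^{(1/2-\alpha)T}}
{\frac12+\alpha-\frac12e^{-2\alpha T}} .
\end{equation}

It is enough to treat small $\kappa$. Take $\beta=\kappa/\ln(1/\kappa)$,
$\alpha=1/2-\beta$ and $T=\ln(1/\beta)$. As $\kappa\to0$, the denominator in
(\ref{prof1}) is $1-O(\beta)$, and $e^{\beta T}=1+(1+o(1))\kappa$. So $y$ is
$\alpha$-admissible and $\nu(y)=2+(1+o(1))\kappa<2+2\kappa$. Consequently
$L-1+L\nu(y)/2<2L-1+\kappa L$, and Lemma \ref{L4}(a) applies. $\square$

\begin{Remar}
If $\alpha>1/2$ and $T\to\infty$, both right-hand sides in (\ref{prof1}) tend to
$1$. So for each $\mu>3L/2-1$ and each $\alpha>1/2$, the rate $m^{-\alpha}$
occurs on $\A_0(\D)$ for some union of $L$ bases with $\mu_1(\D)\le\mu$. In
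particular, under the hypothesis of Theorem \ref{T1} no exponent larger than
$1/2$ can be guaranteed, even for finite combinations.
\end{Remar}

\paragraph{Proof of Theorem \ref{T4}.}
By Lemma \ref{L4}, it suffices to find an $\alpha$-admissible profile with
$\nu(y)<23$. We first write down its autocorrelation, which corresponds to the
case of equality in the upper estimates of \cite{KT}, \cite{S}. We then recover
$y$ by the classical Wiener--Hopf factorization, which takes the place of the
nonlinear integral equation in \cite{KS}.

Put $P=\frac12+\alpha_*$, $Q=\frac12-\alpha_*$ and $u_*=\ln(P/Q)$. Let $K$ be
the even function given by
\[
K(u)=\frac{Pe^{\alpha_*u}-2\alpha_*e^{u/2}}Q\ \ (0\le u\le u_*),\qquad
K(u)=\frac{2\alpha_*}Q\,e^{-u/2}\ \ (u>u_*).
\]
Then $K(0)=1$ and $K'(0+)=-\alpha_*$. For $0<u<u_*$,
\[
e^{-u/2}(\alpha_*K-K')=2\alpha_*,\qquad
e^{u/2}(\alpha_*K+K')=-2\alpha_*e^{u_*}(e^u-e^{Pu}),
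\]
and for $u>u_*$,
\[
e^{-u/2}(\alpha_*K-K')=2\alpha_*e^{u_*-u},\qquad
e^{u/2}(\alpha_*K+K')=-2\alpha_* .
\]
Equation (\ref{root}) says that $(P/Q)^P=2\alpha_*/(PQ)=P/Q-Q/P$, that is,
$e^{u_*}(e^{u_*}-e^{Pu_*})=1$. So both expressions match at $u_*$, and $K$ is
continuously differentiable away from $0$. Since $e^u-e^{Pu}$ increases for
$u>0$ and $K'$ is odd, these formulas give
\begin{equation}\label{Kbound}
e^{u/2}|\alpha_*K(u)+K'(u)|\le2\alpha_*,\qquad u\ne0 .
\end{equation}

In the sense of distributions, with $\delta_0$ the unit mass at $0$,
\begin{equation}\label{ode}
\tfrac14K-K''=2\alpha_*(\delta_0+w),\qquad
w(u):=\frac{P^2}{2\alpha_*}\,e^{\alpha_*|u|}\,[\,|u|<u_*] .
\end{equation}
From $0.182<\alpha_*<0.183$ we get
\[
P^2/\alpha_*<2.57,\qquad e^{u_*}<2.155,\qquad u_*<0.77,\qquad
e^{\alpha_*u_*}<1.152 .
\]
Write $\wh w(\omega)=\int w(u)e^{-i\omega u}du$. Using $\sin x/x\ge-1/\pi$ and
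the convexity of the exponential, we find
\begin{gather*}
\wh w(\omega)\ge-\frac{P^2}{\alpha_*}\,u_*
\Bigl(\frac1\pi+\frac{e^{\alpha_*u_*}-1}2\Bigr)>-0.8,\\
\|w\|_{L^2}^2\le\Bigl(\frac{P^2}{2\alpha_*}\Bigr)^2u_*
\bigl(1+e^{2\alpha_*u_*}\bigr)<3 .
\end{gather*}

By the Wiener--L\'evy theorem, $\ln(1+\wh w)=\wh\ell$ for some real even
$\ell\in L^1(\R)$. Since $|\wh\ell|\le C|\wh w|$, also $\ell\in L^2$. Let
$\ell_+$ and $\ell_-$ be the restrictions of $\ell$ to the positive and negative
half-lines. Define $v\in L^1(0,\infty)$ by $\delta_0+v=\exp_*(\ell_+)$, the
exponential with respect to convolution. Then
\[
|1+\wh v|^2=1+\wh w .
\]
Since $\delta_0+v=(\delta_0+w)*\exp_*(-\ell_-)$, the function $v$ is supported
in $[0,u_*]$.

To estimate $v$, note that $\wh v-\wh\ell_+=O(|\wh\ell_+|^2)$ is integrable. So
$v-\ell_+$ agrees almost everywhere with a continuous function that vanishes on
the negative half-line, and hence at $0$. Therefore
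$\int(\wh v-\wh\ell_+)=0$. Now integrate the identity
\[
\wh w-\ln(1+\wh w)=|\wh v|^2+2\operatorname{Re}(\wh v-\wh\ell_+).
\]
For $x\ge-0.8$ we have
$x-\ln(1+x)=x^2\int_0^1\frac{s\,ds}{1+sx}\le1.3x^2$. By Plancherel's theorem,
$\|v\|_{L^2}^2\le1.3\|w\|_{L^2}^2<4$.

Define $y(t)=0$ for $t<0$, and
\[
y(t)=e^{-t/2}\Bigl(1+\int_0^te^{s/2}v(s)\,ds\Bigr),\qquad t\ge0 .
\]
This is a profile, and $y'+y/2=\delta_0+v$. By (\ref{ode}),
\[
|\wh y(\omega)|^2=\frac{1+\wh w(\omega)}{1/4+\omega^2}
=\frac{\wh K(\omega)}{2\alpha_*}.
\]
Thus $K_y=K/(2\alpha_*)$ and $E=1/(2\alpha_*)$. In particular $|K|\le K(0)=1$.
Since $e^{u/2}K(u)$ is constant for $u\ge u_*$, it follows that
$e^{u/2}|K(u)|\le e^{u_*/2}<3/2$ for all $u$. For $\alpha>\alpha_*$, this and
(\ref{Kbound}) give
\[
\|\Phi\|_{L^\infty}\le\frac{2\alpha_*+\frac32(\alpha-\alpha_*)}\alpha<2 ,
\]
so $y$ is $\alpha$-admissible.

Finally, $y^\#=(\frac12+\alpha)y-\delta_0-v$. The Cauchy--Schwarz inequality
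gives
\begin{gather*}
\|Y\|_{L^\infty}\le1+2(e^{u_*}-1)^{1/2}<3.16,\\
\int e^{-t/2}|y^\#|(dt)\le(\tfrac12+\alpha)E^{1/2}+1+2(1-e^{-u_*})^{1/2}
<3.3+1.66\,\alpha .
\end{gather*}
Hence
\[
\nu(y)\le\frac{2\alpha_*}\alpha\cdot3.16\,(3.3+1.66\,\alpha)
\le6.32\,(3.3+1.66\,\alpha_*)<23 .
\]
Lemma \ref{L4}(a) with $L=2$ and $\mu=24$ gives part (a), and Lemma \ref{L4}(b)
gives part (b). $\square$

\end{document}
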